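# Optimal Approximation in Multi-Objective Learning with Simple Teachers and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A single model often has to serve several prediction tasks that disagree with each other. Each task may have a simple solution, while a good compromise requires a much richer class. For Bregman losses, unlabeled data make it possible to learn the compromise from only the labels that the simple solutions need. For the zero-one loss, this is known to be impossible if the compromise must be exact. We determine the best possible approximation, for every loss on finitely many actions and labels and without assuming a well-specified model. For the zero-one loss, the answer is explicit and does not depend on the number of classes. If the simple classes contain the Bayes classifiers, the whole Pareto front can be approximated within a factor of 2. Any smaller factor requires a number of labels at least proportional to the dimension of the rich class. Pseudo-labeling, like every proper method, is limited to a factor of 3. For weighted sums of risks, the factor 2 is attained at the label rate of noiseless learning.

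## 1. Introduction

Many predictors are deployed on several populations whose labels conflict, such as patients at different hospitals or raters with different standards. A small class $\mathcal H_k$ may be adequate for population $k$ alone. A model serving all of them must also decide whom to favor at each input, and this can require a much larger class $\mathcal G$. Since labels are expensive, one would like to pay for the complexity of $\mathcal G$ with unlabeled data only.

Wegel, So, Park and Yang (2025) showed that this is possible for Bregman losses when each $\mathcal H_k$ contains the Bayes predictor. They also showed that for the zero-one loss, exact trade-offs require a number of labels governed by $\mathcal G$, even if the marginals and the Bayes classifiers are known. This leaves open how good a trade-off can be learned in classification with few labels, with or without well-specification. We answer this question exactly.

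**Problem Formulation.** Let $\mathcal A$ be a set of $L\ge2$ actions, $\mathcal Y$ a finite label set, and $\ell:\mathcal A\times\mathcal Y\to[0,1]$ a loss. Task $k\in[K]$ is a distribution $P_k$ on $\mathcal X\times\mathcal Y$ with marginal $\mu_k$. The learner receives labeled samples from each $P_k$ and unlabeled samples from each $\mu_k$.

A predictor $f$ maps each input to a distribution over actions. We write $R_k(f)$ for its risk, $R_k^\star$ for the Bayes risk, and $\mathcal E_k(f)=R_k(f)-R_k^\star$. The classes $\mathcal H_k,\mathcal G\subseteq\mathcal A^{\mathcal X}$ have Natarajan dimensions at most $d_k$ and $D$, where $d_k,D\geq 1$. For two actions this is the VC dimension. The approximation error of task $k$ is
$$A_k=\inf_{h\in\mathcal H_k}\mathcal E_k(h),$$
and the problem is *well specified* if every $A_k$ is zero.

A *scalarization* is a continuous, coordinatewise nondecreasing function $s:\mathbb R^K\to\mathbb R$, such as the maximum. It is *linear* if $s(z)=\lambda\cdot z$ for a probability vector $\lambda$. For $\alpha,\beta,\gamma\ge0$, define the benchmark
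$$V_k(g)=\alpha\,\mathcal E_k(g)+\beta R_k^\star+\gamma A_k .$$
The learner must return predictors $\hat f_s$ such that, with probability at least $1-\delta$,
$$s\big(R(\hat f_s)\big)\le s\big(V(g)+\varepsilon\mathbf 1\big)\qquad\text{for all } s \text{ and all } g\in\mathcal G. \tag{1}$$
In a well-specified problem, $\alpha=\beta=c$ gives $V(g)=cR(g)$. This is an approximation of the Pareto front within *factor $c$*, and $c=1$ is exact learning.

We call $(\alpha,\beta,\gamma)$ *achievable* if, for all such classes and all $\varepsilon,\delta$, some learner guarantees (1) with a number of labels that depends only on $K,d_1,\dots,d_K,\varepsilon,\delta$. The number of unlabeled samples may depend on $D$.

**Pseudo-Labeling Procedure.** For the zero-one loss, the standard method fits a teacher $h_k\in\mathcal H_k$ for each task. It then chooses $\hat g\in\mathcal G$ to minimize $\sum_k\lambda_k\mu_k(g\ne h_k)$, as estimated from unlabeled data. Up to estimation error, two triangle inequalities give
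$$\sum_k\lambda_kR_k(\hat g)\le\sum_k\lambda_k\big(R_k(g)+2R_k(h_k)\big)\qquad\text{for all }g\in\mathcal G. \tag{2}$$
This corresponds to the triple $(1,3,2)$, and hence to factor 3.

**Our Contributions.**

- **Exact Characterization.** For every finite loss, a triple is achievable if and only if it satisfies an inequality involving two independent random actions (Theorems 2.3 and 2.4).
- **Optimal Constants.** We solve this inequality for the zero-one loss with any number of classes (Theorem 3.1). The optimal factor is 2, and at this factor the optimal coefficient of the approximation error is $9/8$.
- **Fast Label Rates.** For linear scalarizations, factor 2 needs $\tilde O(d_k/\varepsilon)$ labels from task $k$, which is optimal up to logarithms. Every smaller factor needs $\Omega(D/\varepsilon)$ labels (Corollary 3.2 and Theorem 3.5).
- **Limits of Simpler Methods.** Proper learners cannot improve on (2). For the worst-task risk, methods that use labels only through the teachers cannot beat $3-2/K$ (Proposition 3.6).

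### 1.1 Rounded Voting with Paired Teachers

Let $\Delta(\cdot)$ denote the probability simplex, and extend $\ell$ bilinearly to $\Delta(\mathcal A)\times\Delta(\mathcal Y)$. For a label distribution $\nu$, put $\ell^\star(\nu)=\min_a\ell(a,\nu)$ and $e(a,\nu)=\ell(a,\nu)-\ell^\star(\nu)$.

Suppose that at some input the comparator plays $a$, the teacher plays $b$, and the learner plays $r\in\Delta(\mathcal A)$. The amount by which the learner exceeds the benchmark, and its worst-case value, are
$$\psi(a,b,r,\nu)=\ell(r,\nu)-\alpha e(a,\nu)-\beta\ell^\star(\nu)-\gamma e(b,\nu),\qquad \phi(a,b,r)=\max_{\nu}\psi(a,b,r,\nu).$$
The function $\phi$ can be evaluated without a label. A *rounding rule* is a map $\rho:\Delta(\mathcal A)\to\Delta(\mathcal A)$ such that
$$\sum_aq_a\,\phi\big(a,b,\rho(q)\big)\le0\qquad\text{for all }q\in\Delta(\mathcal A),\ b\in\mathcal A. \tag{3}$$

**Rounded Voting Algorithm.** Fix a rounding rule $\rho$ and a parameter $\kappa\in[0,1]$. Put $C_0=1+\alpha+\beta+\gamma$ and $\varepsilon'=\varepsilon/(5C_0)$. Let $\Lambda$ be an $\varepsilon'$-net of $\Delta([K])$ in the $\ell_1$ norm with $|\Lambda|\le(3/\varepsilon')^K$.

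1. **Fit the teachers.** On $n_k$ labeled samples from task $k$, solve the joint empirical problem
$$(h_k,h_k')\in\operatorname*{argmin}_{h,h'\in\mathcal H_k}\ \hat R_k(h)+\hat R_k(h')-\kappa\,\hat\mu_k(h\ne h').$$

2. **Discretize the rich class.** Draw $m$ unlabeled samples per task. Let $\mathcal G_0\subseteq\mathcal G$ contain one function for each behavior of $\mathcal G$ on these $Km$ points.

3. **Fit the students.** Draw fresh unlabeled samples $X_{k1},\dots,X_{km}$ from each task, and set
$$\Phi_k(g,f,x)=\tfrac12\phi\big(g(x),h_k(x),f(x)\big)+\tfrac12\phi\big(g(x),h'_k(x),f(x)\big).$$
For each $\lambda\in\Lambda$ and $t=1,\dots,m$, define
$$Q_t(g)\propto\exp\Big(\eta\sum_{i<t}\Gamma_i(g)\Big),\qquad f_t(x)=\rho\big(q_t(x)\big),\qquad \Gamma_t(g)=\sum_k\lambda_k\Phi_k(g,f_t,X_{kt}).$$
Here $Q_t$ is a distribution on $\mathcal G_0$, $q_t(x)$ is the law of $g(x)$ under $g\sim Q_t$, and $\eta=C_0^{-1}\sqrt{2\log|\mathcal G_0|/m}$. Let $f^\lambda=\frac1m\sum_tf_t$.

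4. **Select a mixture.** Compute empirical risks $\tilde R_k$ on $n'$ fresh labeled samples per task. Let $\hat f_s$ minimize $s(\tilde R(f)+\varepsilon'\mathbf 1)$ over the convex hull of $\{f^\lambda:\lambda\in\Lambda\}$.

For a linear scalarization, Step 4 can be skipped by returning $f^{\lambda}$ for the nearest $\lambda\in\Lambda$.

### 1.2 Related Work

**Multi-Objective Learning.** Supervised guarantees for trade-offs scale with the complexity of $\mathcal G$ (Haghtalab et al., 2022; Súkeník and Lampert, 2022). The closest work is Wegel et al. (2025), whose semi-supervised setting we adopt. They also discuss pseudo-labeling for the zero-one loss in an appendix. Their lower bound rules out factor 1 in general, and ours rules out every factor below 2.

**Pseudo-Labeling.** Arguments like (2) go back at least to Urner et al. (2011). Attias et al. (2022) traded a multiplicative factor for label savings in adversarially robust learning. Our formulation of achievability follows the same idea.

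**Randomized Aggregation.** The constants 3 and 2 are known in strategyproof classification with constant classifiers (Meir et al., 2012) and in metric voting between two candidates (Feldman et al., 2016; Anshelevich and Postl, 2017). Those results correspond to one input, two labels, and exact teachers. They use the weight of each task at that input, which cannot in general be estimated from samples. We round the vote of a learned committee from $\mathcal G$ instead. Improper or randomized outputs also improve constants in density estimation (Bousquet et al., 2019) and under adversarial noise (Cesa-Bianchi et al., 1999; Blanc, 2026).

**Online Learning and Fast Rates.** Step 3 uses the game-solving method of Freund and Schapire (1999). Step 1 adapts an idea of Audibert (2007) and Bousquet and Zhivotovskiy (2021): hedging between two good models can pay for estimation error.

### 1.3 Notation

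We write $\nu_k(x)$ for the conditional label distribution of task $k$, and $r(S)=\sum_{a\in S}r_a$. Throughout, $\varepsilon,\delta\in(0,1/2]$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $(\alpha,\beta,\gamma)$. We make the usual measurability assumptions.

## 2. Risk Bounds

**A One-Point Inequality.** The learning problem reduces to the following condition, which involves no samples and no function classes.

**Definition 2.1 (Admissibility).** The triple $(\alpha,\beta,\gamma)$ is *admissible* if
$$\min_{c\in\mathcal A}\mathbb E\,\ell(c,\nu)\le\mathbb E\big[\alpha e(G,\nu)+\beta\ell^\star(\nu)+\gamma e(B,\nu)\big] \tag{4}$$
for every finitely supported random element $(G,B,\nu)$ of $\mathcal A\times\mathcal A\times\Delta(\mathcal Y)$ in which $G$ and $B$ are independent.

Here $G$ represents the unknown action of the comparator at an input, and $B$ represents the action of the teacher of a random task. They are independent because the comparator does not see the task. The label distribution may depend on both.

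**Lemma 2.2 (Existence of Rounding).** *Every admissible triple has a rounding rule.*

### 2.1 Main Risk Bound

**Theorem 2.3 (Upper Bound).** *Let $(\alpha,\beta,\gamma)$ be admissible. Rounded Voting with $\kappa=0$ satisfies (1) with*
$$n_k=O\Big(\frac{d_k\log(d_kL/\varepsilon)+\log(K/\delta)}{\varepsilon^2}\Big),\qquad n'=O\Big(\frac{K\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon^2}\Big),$$
$$m=O\Big(\frac{D\log(DKL/\varepsilon)+K\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon^2}\Big).$$

**Theorem 2.4 (Lower Bound).** *Suppose $(\alpha,\beta,\gamma)$ is not admissible. Then there are $\tau>0$, $K\le L$ and a linear scalarization $s$ with the following property. If $\mathcal G$ realizes all of $\mathcal A^N$ on some $N$ points, then there are singleton classes $\mathcal H_k\subseteq\mathcal G$ for which every learner satisfying (1) for $s$ needs at least $(\tau-\varepsilon-\delta)N$ labels. This holds even if the learner knows the marginals.*

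Since $N$ is arbitrary, **a triple is achievable if and only if it is admissible.**

## 3. Zero-One Loss

We now take $\mathcal A=\mathcal Y$ and $\ell(a,y)=\mathbf 1(a\ne y)$.

**Theorem 3.1 (Achievable Region).** *For every $L\ge2$, the triple $(\alpha,\beta,\gamma)$ is achievable if and only if*
$$\beta\ge2,\qquad \min\{\alpha,\gamma\}\ge1+\frac{(3-\beta)_+^2}{8(\beta-1)},\qquad \alpha+\gamma+2\sqrt{2(\alpha-1)(\gamma-1)}\ge3. \tag{5}$$

**Corollary 3.2 (Threshold at Factor Two).** *On well-specified problems, factor $c$ is achievable if and only if $c\ge2$. Moreover, fix $c<2$, and let $\varepsilon,\delta$ be below a constant depending on $c$. For every binary class $\mathcal G$ of VC dimension $D\ge3$, factor $c$ requires $\Omega(D/\varepsilon)$ labels. This holds with two tasks, one linear scalarization, known marginals and known Bayes classifiers.*

**Remark 3.3 (Reading the Region).** The following triples satisfy (5).

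| $(\alpha,\beta,\gamma)$ | Benchmark $V_k(g)$ | Optimality |
|---|---|---|
| $(2,2,\frac98)$ | $2R_k(g)+\frac98A_k$ | smallest $\gamma$ when $\beta=2$ |
| $(\frac98,2,\frac43)$ | $2R_k^\star+\frac98\mathcal E_k(g)+\frac43A_k$ | smallest $\alpha$ when $\beta=2$ |
| $(\frac{1+\sqrt2}2,2,\frac{1+\sqrt2}2)$ | $2R_k^\star+\frac{1+\sqrt2}2(\mathcal E_k(g)+A_k)$ | smallest common value of $\alpha,\gamma$ |

Wegel et al. scalarize excess risks, which for linear scalarizations changes the objective by a constant. In those terms the benchmark is $\alpha\mathcal E_k(g)+(\beta-1)R_k^\star+\gamma A_k$. Since $\beta\ge2$, no purely multiplicative guarantee on excess risks is achievable.

**Remark 3.4 (Other Losses).** The region (5) is also exact for the normalized Hamming loss and for the absolute loss on a finite subset of $[0,1]$. Each is a weighted sum of binary zero-one losses, over coordinates or over thresholds. A coordinatewise mode, or a median, minimizes all the summands at once, so (4) can be checked one summand at a time. Conversely, two adjacent labels reproduce the binary problem up to scale.

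### 3.1 Fast Label Rates

With noisy labels, finding a teacher with excess risk $\varepsilon$ takes order $d_k/\varepsilon^2$ samples in the worst case. The student needs fewer. Wherever the two teachers of a task disagree, either one of them has large excess loss or the bound $\psi\le\phi$ has slack. Step 1 with $\kappa>0$ uses this slack to cancel estimation error.

**Theorem 3.5 (Fast Rate).** *Let $(\alpha,\beta,\gamma)$ satisfy (5), let $\theta\in(0,1]$, and set $\kappa=\theta/(12(\gamma+\theta))$. With $m$ as in Theorem 2.3 and*
$$n_k=O\Big(\frac{d_k\log\big(d_kL/(\theta\varepsilon)\big)+\log(K/\delta)}{\theta\varepsilon}\Big),$$
*Steps 1–3 guarantee (1) for the triple $(\alpha,\beta,\gamma+\theta)$, simultaneously for all linear scalarizations. With Step 4 and $n'$ as in Theorem 2.3, the guarantee holds for all scalarizations.*

On well-specified problems we may take $\theta=1$ at no cost, so factor 2 needs $\tilde O(d_k/\varepsilon)$ labels from task $k$. This is optimal up to logarithms. To see this, take a binary class $\mathcal H_k\subseteq\mathcal G$ of VC dimension $d_k\ge2$, the scalarization $s(z)=z_k$, and noiseless labels. Then (1) asks for $R_k(\hat f_s)\le\varepsilon$. For $\varepsilon\le1/8$ and $\delta\le1/100$, this requires $\Omega(d_k/\varepsilon)$ labels under a fixed marginal (Ehrenfeucht et al., 1989).

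### 3.2 Limits of Simpler Methods

Call a learner *proper* if its outputs are mixtures of members of $\mathcal G$. The next result explains why the algorithm leaves this set in Step 3 and returns to the labels in Step 4.

**Proposition 3.6 (Proper and Teacher-Only Methods).**

*(i) Proper learners can achieve $(\alpha,\beta,\gamma)$ if and only if $\alpha\ge1$, $\beta\ge3$ and $\gamma\ge2$. On well-specified problems, their optimal factor is 3.*

*(ii) Let $K\ge2$, and consider a method that is given only $\mathcal G$, the marginals, a Bayes classifier for each task, and the Bayes risks. On some well-specified problem, its output satisfies*
$$\mathbb E\max_kR_k(\hat f)\ge\Big(3-\frac2K\Big)\min_{g\in\mathcal G}\max_kR_k(g)>0 .$$

## 4. Conclusion

We determined which trade-offs can be learned with a label budget that does not depend on the rich class. For every finite loss, the answer is the inequality (4). For classification, it gives a sharp threshold at factor 2 and the exact cost of misspecifying the teachers.

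**Limitations.** The predictors are randomized, all tasks share one loss, and the algorithm is not computationally efficient. The constants are optimal for general scalarizations, but the label rate is shown to be optimal only for linear scalarizations on well-specified problems. We do not know whether the $\tilde O(K/\varepsilon^2)$ labels per task in Step 4 are necessary.

## References

- Anshelevich, E. and Postl, J. Randomized social choice functions under metric preferences. *JAIR*, 2017.
- Attias, I., Hanneke, S., and Mansour, Y. A characterization of semi-supervised adversarially robust PAC learnability. *NeurIPS*, 2022.
- Audibert, J.-Y. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.
- Blanc, G. Robust learning with optimal error. Preprint, 2026.
- Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
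- Bousquet, O., Kane, D., and Moran, S. The optimal approximation factor in density estimation. *COLT*, 2019.
- Bousquet, O. and Zhivotovskiy, N. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021.
- Cesa-Bianchi, N., Dichterman, E., Fischer, P., Shamir, E., and Simon, H. U. Sample-efficient strategies for learning in the presence of noise. *JACM*, 1999.
- Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.
- Feldman, M., Fiat, A., and Golomb, I. On voting and facility location. *EC*, 2016.
- Freund, Y. and Schapire, R. E. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.
- Haghtalab, N., Jordan, M. I., and Zhao, E. On-demand sampling: learning optimally from multiple distributions. *NeurIPS*, 2022.
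- Meir, R., Procaccia, A. D., and Rosenschein, J. S. Algorithms for strategyproof classification. *Artificial Intelligence*, 2012.
- Natarajan, B. K. On learning sets and functions. *Machine Learning*, 1989.
- Súkeník, P. and Lampert, C. H. Generalization in multi-objective machine learning. Preprint, 2022.
- Urner, R., Shalev-Shwartz, S., and Ben-David, S. Access to unlabeled data can speed up prediction time. *ICML*, 2011.
- Wegel, T., So, G., Park, J., and Yang, F. On the sample complexity of semi-supervised multi-objective learning. arXiv:2508.17152, 2025.

## Appendix A. Proofs

We use three standard facts.

**(F1)** A class of Natarajan dimension at most $d$ has at most $(nL^2)^d$ behaviors on $n$ points (Natarajan, 1989).

**(F2)** Consider a family of sets with growth function $\Pi$, and put $\xi=n^{-1}\log(8\Pi(2n)/\delta)$. With probability at least $1-\delta$, the true and empirical probabilities of every set satisfy $|P-\hat P|\le2\sqrt{\xi\max\{P,\hat P\}}$ (Boucheron et al., 2005, Theorem 5.1). Since $2\sqrt{\xi x}\le\frac{\kappa}{1+\kappa}x+\frac{1+\kappa}{\kappa}\xi$, it follows that
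$$|P-\hat P|\le\kappa\min\{P,\hat P\}+4\xi/\kappa\qquad\text{for all }\kappa\in(0,1]. \tag{6}$$

**(F3)** For arbitrary gains in $[-C_0,C_0]$, the weights in Step 3 have regret at most $C_0\sqrt{2m\log|\mathcal G_0|}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

### A.1 Proof of Lemma 2.2

Fix $q$. For $b\in\mathcal A$ and label distributions $(\nu_a)_{a\in\mathcal A}$, consider the vector with coordinates
$$z_c=\sum_aq_a\psi(a,b,c,\nu_a),\qquad c\in\mathcal A.$$
These vectors form a compact set. Let $Z$ be its convex hull.

A point $z\in Z$ arises from a finitely supported random choice of $(B,(\nu_a)_a)$. Draw $G\sim q$ independently and set $\nu=\nu_G$. Then $z_c=\mathbb E\,\psi(G,B,c,\nu)$, so (4) gives $\min_cz_c\le0$.

By the minimax theorem, some $r\in\Delta(\mathcal A)$ satisfies $r\cdot z\le0$ for all $z\in Z$. Since $\psi$ is affine in $r$, we have $\sum_aq_a\psi(a,b,r,\nu_a)\le0$ for all $b$ and $(\nu_a)_a$. Maximizing over each $\nu_a$ gives (3) with $\rho(q)=r$. ∎

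### A.2 Proof of Theorem 2.3

Each step below uses one event of probability at least $1-\delta/4$.

**Step 1. Teachers.** With $\kappa=0$, both teachers are empirical risk minimizers. By (F1) and uniform convergence, the stated $n_k$ ensures that, for all $k$,
$$T_k:=\tfrac\gamma2\big(\mathcal E_k(h_k)+\mathcal E_k(h_k')\big)\le\gamma A_k+\varepsilon'. \tag{7}$$
Apply $\psi\le\phi$ at $\nu=\nu_k(x)$, average over the two teachers, and integrate. For all $f$ and $g$, this gives
$$R_k(f)\le\mathbb E_{\mu_k}\Phi_k(g,f,X)+\alpha\mathcal E_k(g)+\beta R_k^\star+T_k. \tag{8}$$

**Step 2. Discretization.** The sets $\{g\ne g'\}$ with $g,g'\in\mathcal G$ have $\Pi(2m)\le(2mL^2)^{2D}$. Apply (6) with $\kappa=1$ to each task. Any two functions that agree on the sample then disagree with probability at most $\varepsilon'$ under every $\mu_k$. Hence every $g\in\mathcal G$ has a representative $g_0\in\mathcal G_0$ with $\mathcal E_k(g_0)\le\mathcal E_k(g)+\varepsilon'$ for all $k$.

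**Step 3. Students.** Condition on the teachers and $\mathcal G_0$, and fix $\lambda\in\Lambda$. By (3), we have $\sum_gQ_t(g)\Phi_k(g,f_t,x)\le0$ for all $k$ and $x$. Thus $\sum_gQ_t(g)\Gamma_t(g)\le0$. Since $|\Gamma_t|\le C_0$, fact (F3) gives
$$\sum_t\Gamma_t(g_0)\le C_0\sqrt{2m\log|\mathcal G_0|}\qquad\text{for all }g_0\in\mathcal G_0 .$$
The predictor $f_t$ depends only on rounds before $t$. The Azuma–Hoeffding inequality and a union bound over $\Lambda\times\mathcal G_0$ therefore give
$$\frac1m\sum_t\sum_k\lambda_k\mathbb E_{\mu_k}\Phi_k(g_0,f_t,X)\le2C_0\sqrt{\frac{2\log(4|\Lambda||\mathcal G_0|/\delta)}m}\le\varepsilon' ,$$
where the last inequality uses $|\mathcal G_0|\le(KmL^2)^D$.

Risk is linear in the predictor. Combining this bound with (7), (8) and Step 2 yields
$$\lambda\cdot\big(R(f^\lambda)-V(g)\big)\le(2+\alpha)\varepsilon'\qquad\text{for all }\lambda\in\Lambda,\ g\in\mathcal G.$$
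The coordinates of $R(f)-V(g)$ lie in $[-C_0,C_0]$. So for any $\lambda\in\Delta([K])$ with nearest net point $\bar\lambda$,
$$\lambda\cdot\big(R(f^{\bar\lambda})-V(g)\big)\le(2+\alpha+C_0)\varepsilon'\le3C_0\varepsilon'. \tag{9}$$
This proves (1) for linear scalarizations without Step 4.

**Step 4. General scalarizations.** Fix $g$. By (9) and the minimax theorem, some mixture $f$ of the students satisfies $R_k(f)\le V_k(g)+3C_0\varepsilon'$ for all $k$ simultaneously.

By Hoeffding's inequality, $|\tilde R_k-R_k|\le\varepsilon'$ for every task and every student. By linearity, the same holds for every mixture. Monotonicity of $s$ now gives
$$s\big(R(\hat f_s)\big)\le s\big(\tilde R(\hat f_s)+\varepsilon'\mathbf 1\big)\le s\big(\tilde R(f)+\varepsilon'\mathbf 1\big)\le s\big(V(g)+5C_0\varepsilon'\mathbf 1\big).$$
Since $5C_0\varepsilon'=\varepsilon$, this is (1). ∎

### A.3 Proof of Theorem 2.4

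Let $(G,B,\nu)$ violate (4), with right side $v$ and left side $v+\tau\le1$. Create one task for each $b$ in the support of $B$, with weight $\lambda_b=\mathbb P(B=b)$. Every marginal is uniform on the given points $x_1,\dots,x_N$. The class $\mathcal H_b$ consists of one member of $\mathcal G$ that equals $b$ on these points.

Choose the problem at random, independently at each $x_i$. First draw $G_i$ from the law of $G$. Then, for each $b$, draw $\nu_b(x_i)$ from the law of $\nu$ given $G=G_i$ and $B=b$. Let $g\in\mathcal G$ satisfy $g(x_i)=G_i$ for all $i$.

Because $G$ and $B$ are independent, an independent draw $b\sim\lambda$ makes $(G_i,b,\nu_b(x_i))$ a copy of $(G,B,\nu)$. Hence $\mathbb E[\lambda\cdot V(g)]=v$.

Suppose the learner uses $n$ labels, and condition on everything it sees. At a point that received no label, the variables above keep their original law. The expected weighted loss there is at least $v+\tau$, whatever the prediction. Therefore
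$$\mathbb E\big[\lambda\cdot(R(\hat f_s)-V(g))\big]\ge\Big(1-\frac nN\Big)(v+\tau)-v\ge\tau-\frac nN. \tag{10}$$
The quantity inside the expectation is at most 1, so (1) bounds the expectation by $\varepsilon+\delta$. This gives $n\ge(\tau-\varepsilon-\delta)N$. ∎

### A.4 Proof of Theorem 3.1

By Section 2, it suffices to show that (4) and (5) are equivalent. Put $u=\alpha-1$, $v=\gamma-1$ and $w=\beta-2$. Then (5) reads
$$w\ge0,\qquad 8(1+w)\min\{u,v\}\ge(1-w)_+^2,\qquad u+v+2\sqrt{2uv}\ge1. \tag{11}$$

**Step 1. Necessity.** Let $G,B\in\{0,1\}$ be independent, and let the label equal their common value when they agree. When they disagree, we use one of three label distributions:

- a fair coin, which contributes $\beta/2$ to the right side of (4);
- the label $B$, which contributes $\alpha$;
- the label $G$, which contributes $\gamma$.

In each example below, the label is marginally a fair coin, so the left side of (4) is $1/2$.

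(a) Let $G$ and $B$ be fair, and use the same option on both disagreement events. The three options give $\beta\ge2$, $\alpha\ge1$ and $\gamma\ge1$.

(b) For $t>0$, let $\mathbb P(B=1)=\frac1{t+2}$ and $\mathbb P(G=1)=\frac t{t+1}$. Use a coin when $(G,B)=(1,0)$ and the label $B$ when $(G,B)=(0,1)$. Then (4) becomes
$$\frac12\le\frac{\beta t}{2(t+2)}+\frac{\alpha}{(t+1)(t+2)},\qquad\text{that is,}\qquad 2u\ge(1-w)t-(1+w)t^2 .$$
Taking the supremum over $t$ gives the second condition of (11) for $u$. Exchanging $G$ and $B$ gives it for $v$.

(c) For $t>0$, let $\mathbb P(B=1)=\frac1{t+2}$ and $\mathbb P(G=1)=\frac t{2t+2}$, and let the label be $\max\{G,B\}$. Then (4) becomes
$$1\le\frac\alpha{t+1}+\frac{\gamma t}{t+2},\qquad\text{that is,}\qquad u+v+\frac{2u}t+vt\ge1 .$$
Taking the infimum over $t$ gives the third condition.

**Step 2. Computing $\phi$.** From now on assume (11), so that $u,v,w\ge0$. For each ordering of the labels, the distributions that are nonincreasing in that order form a simplex. Its vertices are uniform distributions on sets of labels, and $\ell^\star$ is affine on it. Hence $\psi$ is maximized at the uniform distribution on some set $S$, where it equals
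$$\psi_S=1-\beta+\frac{\beta-r(S)-\alpha\mathbf 1(a\notin S)-\gamma\mathbf 1(b\notin S)}{|S|}. \tag{12}$$

If $a=b$, then $S=\{a\}$ gives $1-r_a$ and every other set gives at most 0. So $\phi(a,a,r)=1-r_a$.

If $a\ne b$, the numerator in (12) is at most $\beta-r_a-r_b$, which is at least 1. So $\{a,b\}$ is best among sets of size at least two, with value $-(w+r_a+r_b)/2$. The singletons $\{a\}$ and $\{b\}$ give $-(r_a+v)$ and $-(r_b+u)$. Any other singleton gives at most $-(1+v)$. Thus, for $a\neq b$,
$$\phi(a,b,r)=-r_a-\omega(r_b-r_a),\qquad \omega(z):=\min\Big\{v,\ u+z,\ \frac{w+z}2\Big\}.$$
The function $\omega$ is nondecreasing and 1-Lipschitz, and $\omega(0)\ge0$. In particular, $\omega(z)\ge0$ and $\omega(-z)\ge-z$ for $z\ge0$.

**Step 3. An equilibrium prediction.** Let $p$ be the law of $B$, and put
$$F_a(r)=\sum_bp_b\,\phi(a,b,r)=p_a-r_a-\sum_{b\ne a}p_b\,\omega(r_b-r_a).$$
It suffices to find $r$ with $\max_aF_a(r)\le0$. Indeed, independence then gives $\mathbb E\,\psi(G,B,r,\nu)\le\mathbb E F_G(r)\le0$, which implies (4).

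By Brouwer's theorem, some $r\in\Delta(\mathcal A)$ equals the Euclidean projection of $r+F(r)$ onto $\Delta(\mathcal A)$. By the optimality condition for the projection, every $a$ in the support $I$ of $r$ attains $\max_cF_c(r)$.

**Step 4. A pairwise inequality.** Take distinct $a,b\in I$ with $z=r_a-r_b\ge0$. Put $M_+=\omega(z)\ge0$ and $M_-=-\omega(-z)\le z$. We claim that
$$p_bM_-\le p_aM_+. \tag{13}$$
We may assume $M_->0$, in which case $M_-=\max\{z-u,(z-w)/2\}$. The Lipschitz property gives
$$0=F_a(r)-F_b(r)\le p_a(1+M_+)-p_b(1-M_-)-z+(1-p_a-p_b)z .$$
Equivalently, $p_b(1+z-M_-)\le p_a(1-z+M_+)$. Since $1+z-M_-\ge1$, the claim follows if $M_-(1-z+M_+)\le M_+(1+z-M_-)$, that is, if
$$M_-(1-z)\le M_+(1+z-2M_-). \tag{14}$$

Because $M_-\le z\le 1$, inequality (14) holds whenever $M_+\ge M_-$. This covers the case $M_+=u+z$, and also the case $M_+=(w+z)/2$, $M_-=(z-w)/2$. Three cases remain.

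- If $M_+=v$ and $M_-=(z-w)/2$, then (14) is $(z-w)(1-z)\le2v(1+w)$.
- If $M_+=(w+z)/2$ and $M_-=z-u$, then (14) is $(z-w)(1-z)\le2u(1+w)$.
- If $M_+=v$ and $M_-=z-u$, then (14) is $(1-u-v)(1-z)\le(1-z)^2+2uv$.

The first two follow from (11) and $(z-w)(1-z)\le(1-w)_+^2/4$. The third follows from (11) and $(1-z)^2+2uv\ge2\sqrt{2uv}\,(1-z)$. This proves (13).

**Step 5. Summation.** In the sum $\sum_{a\in I}F_a(r)$, each pair within $I$ contributes $p_bM_--p_aM_+\le0$. Therefore
$$\sum_{a\in I}F_a(r)\le p(I)-1-\sum_{b\notin I}p_b\sum_{a\in I}\omega(-r_a)\le p(I)-1+\sum_{b\notin I}p_b=0 .$$
Every term on the left equals $\max_cF_c(r)$, so this maximum is at most 0. ∎

### A.5 Proof of Corollary 3.2

The triple $(2,2,9/8)$ satisfies (5), so factor 2 is achievable.

For $c<2$, use the coin version of example (a) in A.4. It violates (4) by $\tau=(2-c)/4$ and has $e(B,\nu)=0$. The construction in A.3 therefore produces well-specified problems with two tasks and known Bayes classifiers, so factor $c$ is not achievable.

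For the rate, let $\varepsilon,\delta\le\tau/4$ and $\zeta=4\varepsilon/\tau$. Place that construction on $D-2$ of the $D$ shattered points, with total mass $\zeta$. Call the remaining points $z_0$ and $z_1$. Task $b$ puts its remaining mass on $z_b$ with label $b$, and both its teacher and $g$ predict $b$ there.

The points $z_b$ contribute nothing to $V(g)$ and a nonnegative amount to the learner's risk. So (1) implies the same guarantee on the original construction, with accuracy $\varepsilon/\zeta=\tau/4$. The expected number of labels that fall in that construction is $\zeta n$. The argument for (10) gives
$$\tau-\frac{\zeta n}{D-2}\le\frac\tau4+\delta\le\frac\tau2 .$$
Hence $n\ge\tau^2(D-2)/(8\varepsilon)$. ∎

### A.6 Proof of Theorem 3.5

**Lemma A.1 (Slack from Disagreement).** *Assume (5). Fix $a,r,\nu$, and put $\sigma_j=\phi(a,j,r)-\psi(a,j,r,\nu)\ge0$. For all $b\ne b'$,*
$$\sigma_b+\sigma_{b'}+e(b,\nu)+e(b',\nu)\ge\tfrac13 .$$

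*Proof.* The left side is affine in $\nu$ on each simplex from Step 2 of A.4. We may therefore take $\nu$ uniform on a set $S$ and use (12).

- Suppose $|S|\ge3$. For $j\ne a$, comparison with the set $\{a,j\}$ gives $\sigma_j\ge(\beta-r_a-r_j)(\frac12-\frac13)\ge\frac16$. Also $\sigma_a\ge\frac23\beta-1\ge\frac13$.
- Suppose $|S|\le2$ and $S\ne\{b,b'\}$. Then one of $b,b'$ lies outside $S$ and has excess loss at least $\frac12$.
- Suppose $S=\{b,b'\}$ and $a\in S$. Then $\sigma_a=\frac\beta2-r_a+\frac{r(S)}2\ge\frac12$.
- Suppose $S=\{b,b'\}$ and $a\notin S$. Comparison with $\{a,b\}$ and $\{a,b'\}$ gives $\sigma_b+\sigma_{b'}\ge\alpha-1$. Comparison with $\{b\}$ and $\{b'\}$ gives $\sigma_b+\sigma_{b'}\ge\beta-\alpha$. The average of these two bounds is at least $\frac12$. ∎

**Lemma A.2 (Paired Teachers).** *Let $\kappa\in(0,1]$. With probability at least $1-\delta/4$, for all $k$,*
$$\mathcal E_k(h_k)+\mathcal E_k(h_k')\le2A_k+4\kappa\,\mu_k(h_k\ne h_k')+\frac{24\xi_k}\kappa,\qquad \xi_k=O\Big(\frac{d_k\log(n_kL)+\log(K/\delta)}{n_k}\Big).$$

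*Proof.* Drop the index $k$. Apply (F2), with failure probability $\delta/(4K)$, to the sets $\{h_1(x)\ne h_2(x)\}$ and $\{h_1(x)\ne y=h_2(x)\}$ for $h_1,h_2\in\mathcal H$. This family has $\Pi(2n)\le2(2nL^2)^{2d}$.

Fix any $h^\circ\in\mathcal H$. The difference $R(h)-R(h^\circ)$ is the difference between the probabilities of two such sets, and these are disjoint subsets of $\{h\ne h^\circ\}$. So (6) gives
$$R(h)-R(h^\circ)\le\hat R(h)-\hat R(h^\circ)+\kappa\hat\mu(h\ne h^\circ)+8\xi/\kappa,$$
and likewise for $h'$. Comparing the minimizer $(h,h')$ with $(h^\circ,h')$ and with $(h,h^\circ)$ gives
$$\hat R(h)-\hat R(h^\circ)+\kappa\hat\mu(h'\ne h^\circ)\le\kappa\hat\mu(h\ne h'),$$
$$\hat R(h')-\hat R(h^\circ)+\kappa\hat\mu(h\ne h^\circ)\le\kappa\hat\mu(h\ne h').$$
Adding the four inequalities yields
$$R(h)+R(h')-2R(h^\circ)\le2\kappa\hat\mu(h\ne h')+16\xi/\kappa .$$
Finally, (6) gives $\hat\mu(h\ne h')\le2\mu(h\ne h')+4\xi$. Taking the infimum over $h^\circ$ proves the lemma. ∎

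We now prove the theorem. By Lemma A.1 and $\sigma_j\ge0$, for all $b,b'$,
$$\sigma_b+\sigma_{b'}\ge\theta\Big(\tfrac13\mathbf 1(b\ne b')-e(b,\nu)-e(b',\nu)\Big).$$
Use this in place of $\psi\le\phi$ in the derivation of (8). Then (8) holds with
$$T_k=\frac{\gamma+\theta}2\big(\mathcal E_k(h_k)+\mathcal E_k(h_k')\big)-\frac\theta6\,\mu_k(h_k\ne h_k').$$
Now apply Lemma A.2. Since $2\kappa(\gamma+\theta)=\theta/6$, the disagreement terms cancel. For the stated $n_k$, we obtain
$$T_k\le(\gamma+\theta)A_k+\frac{144(\gamma+\theta)^2\xi_k}\theta\le(\gamma+\theta)A_k+\varepsilon' .$$
This replaces (7). The new benchmark is still bounded by $C_0$, so Steps 2–4 of A.2 apply unchanged. ∎

### A.7 Proof of Proposition 3.6

**(i)** Apply (2) with empirical risk minimizers as teachers, for each $\lambda\in\Lambda$. Uniform convergence over $\mathcal G$ uses only unlabeled data. Step 4 of A.2 then achieves $(1,3,2)$ with a mixture of members of $\mathcal G$. The condition $\alpha\ge1$ is necessary by Theorem 3.1.

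For $\beta$ and $\gamma$, fix a rational $\pi\in(0,1/2)$ and $\zeta\in\{1/2,1\}$. Use two tasks of equal weight.

- Task 1 is uniform on $N$ points. Its label is Bernoulli$(\zeta)$ on a uniformly random set $S^\star$ of $\pi N$ points, and 0 elsewhere.
- Task 2 is concentrated on one further point $z$, with label 1.

Let $\mathcal G$ consist of the zero function and the indicators of $S\cup\{z\}$, where $S$ ranges over sets of $\pi N$ of the first $N$ points. Let $\mathcal H_1$ contain only the zero function, and let $\mathcal H_2$ contain one fixed nonzero member of $\mathcal G$.

The indicator $g$ of $S^\star\cup\{z\}$ is a Bayes classifier for both tasks. If $\zeta=1/2$, the problem is well specified and $V_1(g)+V_2(g)=\beta\pi/2$. If $\zeta=1$, then $V_1(g)+V_2(g)=\gamma\pi$.

Fix the number of labels and let $N\to\infty$. By symmetry, each point that received no label lies in $S^\star$ with posterior probability $\pi+o(1)$. So every nonzero member of $\mathcal G$ has posterior expected risk $\pi(1+\zeta-2\zeta\pi)+o(1)$ on task 1. The zero function has risk 1 on task 2, which is larger. Hence every mixture has posterior expected value of $R_1+R_2$ at least $\pi(1+\zeta-2\zeta\pi)-o(1)$.

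Since $\varepsilon$ and $\delta$ are arbitrary, achievability forces $\beta\ge3-2\pi$ and $\gamma\ge2-2\pi$. Now let $\pi\to0$.

**(ii)** Put $W=3K-2$ and use the points $x_0,\dots,x_K$. Task $k$ has mass $K/W$ on $x_0$, mass $(K-1)/W$ on $x_k$, and mass $1/W$ on each other point. Let $h_k$ be the indicator of $x_k$, with $\mathcal H_k=\{h_k\}$ and $\mathcal G=\{h_1,\dots,h_K\}$.

Define problem $i\in[K]$ as follows. Task $i$ has a fair coin label at $x_0$. Each task $k\ne i$ has fair coin labels at $x_k$ and $x_i$. All other labels of each task $k$ are given by $h_k$.

In problem $i$, both $h_k$ and $h_i$ are Bayes classifiers for task $k$, and every Bayes risk is $K/(2W)$. So $\min_g\max_kR_k(g)=K/(2W)$, and the method receives the same input in all $K$ problems.

Let $p_j$ be the probability that its output predicts 1 at $x_j$. In problem $i$,
$$R_i(\hat f)=\frac1W\Big(\frac K2+(K-1)(1-p_i)+\sum_{j\in[K]\setminus\{i\}}p_j\Big).$$
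The average of this expression over $i$ is $1/2$. Hence in some problem,
$$\mathbb E\max_kR_k(\hat f)\ge\frac12=\Big(3-\frac2K\Big)\frac K{2W}. \qquad ∎$$
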